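\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bb}{\bar{\mathcal{B}}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\begin{abstract}
Lavaei, Soudjani and Frazzoli turn a \emph{control barrier certificate} (CBC) of a stochastic hybrid system into an \emph{augmented} certificate (ACBC) by multiplying it by one of three weights. We give a short proof of a corrected form of their theorem. The proof uses a single geometric weight and one application of It\^o's formula, and it does not distinguish between parameter regimes. A correction is needed because the printed statement is false. We assume that the generator inequality holds along the flow under the applied input, we replace the condition separating the initial and unsafe levels, and we amend four of the twelve printed constants. The certificate and its contraction rate are unchanged. Examples show that the assumption on the input cannot be dropped, and that our constants and our conditions on the parameters are the best possible for this certificate.
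\end{abstract}

\title[A Corrected Barrier Certificate Construction]{A Short Proof of a Corrected Barrier Certificate Construction for Stochastic Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

This note deals with the safety of stochastic hybrid systems (SHSs) that follow a stochastic differential equation and are reset, at constrained instants, by a noisy map. Barrier certificates bound the probability of reaching an unsafe set without discretizing the state space~\cite{Kushner,PJP}. For an SHS, the difficulty is that a certificate may decrease along flows and increase at jumps, or the other way round, so that only the combined effect is a contraction.

Lavaei, Soudjani and Frazzoli~\cite{LSF} address this by appending to the state a counter $z$ of the sampling periods since the last jump. Their main result, \cite[Theorem~4.3]{LSF}, multiplies a control barrier certificate (CBC) by a weight that depends on $z$, and obtains an augmented control barrier certificate (ACBC), which contracts at every transition up to an additive constant. Three parameter regimes receive three different weights, each to be checked against flows and against jumps with the help of a separate moment estimate~\cite[Lemma~4.2]{LSF}. The proofs are omitted there. The counter and the three regimes go back to the work of Swikir, Girard and Zamani on deterministic impulsive systems~\cite{SGZ}, and a three-way construction is retained in the compositional extension~\cite[Theorem~5.4]{ZASL}.

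Our contribution is a short proof that covers all regimes at once (Theorem~\ref{Thm:Main}). Each of the three weights has the form $\theta^z$. If $\theta$ is left free, there is one inequality for flows and one for jumps, and the conditions on the parameters say exactly that an explicit interval of values of $\theta$ is nonempty. The flow inequality comes directly from It\^o's formula and the non-negativity of the certificate. No Gr\"onwall argument or a priori moment bound is needed.

We do not prove \cite[Theorem~4.3]{LSF} verbatim, since it is false as printed. Our statement differs from it in three respects.
\begin{enumerate}
\item The generator inequality must hold \emph{along} the flow under the applied input (Assumption~\ref{Ass}). The existence of a suitable input value at each state is not enough.
\item Of the twelve printed constants (four in each regime), eight are recovered or improved. The other four are invalid and are replaced (Table~\ref{Tab}).
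\item The separation condition \cite[(4.7)]{LSF} is replaced by \eqref{Eq:sep}. The printed condition is superfluous in two regimes and insufficient in the third.
\end{enumerate}
Section~\ref{Sec:Case} supports each change with a counterexample. It also shows that, for every choice of parameters, no better constants hold in general for these weights. These corrections concern \cite{LSF} only; we make no claim about the constants in \cite{SGZ,ZASL}.

The ingredients of the proof are classical. Multiplying a Lyapunov function by the exponential of a clock is a standard device for hybrid systems~\cite{LNT,MYL}, and the supermartingale argument is in the tradition of Kushner~\cite{Kushner}. It is also known that holding an input can invalidate a barrier condition, see \emph{e.g.}~\cite{BGP}. What we add is the uniform treatment, the sharp constants and the counterexamples.

\section{Stochastic Hybrid Systems}

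\subsection{Notation and Preliminaries}
All processes are defined on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $W$ and a vector $N=[N^1;\dots;N^r]$ of Poisson processes with rates $\lambda_1,\dots,\lambda_r$, all mutually independent. We write $\mathsf e_j$ for the $j$-th unit vector of $\R^r$. Result and equation numbers in \cite{LSF} refer to its arXiv version.

\subsection{Stochastic Hybrid Systems}
We use the model of \cite{LSF}. Fix $\tau>0$ and integers $1\le q_1\le q_2$.

\begin{definition}
An SHS $\Sigma$ with state space $\R^n$ and input set $U\subseteq\R^m$ is given by
\begin{align}
\dd x(t)&=f_1(x(t),\nu(t))\,\dd t+\sigma(x(t))\,\dd W_t+\rho(x(t^-))\,\dd N_t, && t\notin\Lambda,\label{Eq:flow}\\
x(t)&=f_2(x(t^-),\nu(t),\varsigma(t)), && t\in\Lambda.\label{Eq:jump}
\end{align}
Here $f_1,f_2,\sigma,\rho$ are globally Lipschitz, $\varsigma$ is an i.i.d.\ noise sequence, and the gaps between consecutive points of $\Lambda$ lie in $\{q_1\tau,\dots,q_2\tau\}$.
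\end{definition}

Let $\mathbb U$ be a fixed class of progressively measurable $U$-valued inputs on $[0,\tau]$. The sampled-data setting of \cite{LSF} corresponds to the class of constant inputs. Our theorem holds for that class and for any other.

We recall It\^o's formula~\cite[Chapter~II]{Protter} in the form needed below. For $V\in C^2(\R^n)$ and $\nu\in U$, put
\[
\Lg^\nu V(x)=\partial_xV(x)f_1(x,\nu)+\tfrac12\mathsf{Tr}\big(\sigma(x)\sigma(x)^\top\partial_{x,x}V(x)\big)+\sum_{j=1}^r\lambda_j\Delta_jV(x),
\]
where $\Delta_jV(x)=V(x+\rho(x)\mathsf e_j)-V(x)$. If $\xi$ is a c\`adl\`ag solution of \eqref{Eq:flow} on $[0,\tau]$ with $\xi(0)=x$, then for every $c\in\R$,
\begin{equation}\label{Eq:Ito}
e^{ct}V(\xi(t))=V(x)+\int_0^te^{cs}\big(\Lg^{\nu(s)}V+cV\big)(\xi(s))\,\dd s+M_t,
\end{equation}
where $M$ is a local martingale with $M_0=0$. Explicitly,
\[
M_t=\int_0^te^{cs}(\partial_xV\,\sigma)(\xi(s^-))\,\dd W_s+\sum_{j=1}^r\int_0^te^{cs}\Delta_jV(\xi(s^-))\,(\dd N^j_s-\lambda_j\dd s).
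\]
The integrands are adapted and left-continuous with right limits, hence locally bounded, so no growth condition on $V$ is required.

\subsection{Augmented Stochastic Hybrid Systems}
As in \cite{SGZ,LSF}, a counter records which transitions are allowed.

\begin{definition}
The augmented system $\mathbb A(\Sigma)$ has state set $\mathbb X=\R^n\times\{0,\dots,q_2\}$ and two kinds of transitions $(x,z)\to(x',z')$:
\begin{itemize}
\item \emph{Flow scenario}, enabled for $0\le z\le q_2-1$: $x'=\xi(\tau^-)$ and $z'=z+1$, where $\xi$ solves \eqref{Eq:flow} on $[0,\tau]$ from $x$ under an input $\nu\in\mathbb U$;
\item \emph{Jump scenario}, enabled for $q_1\le z\le q_2$: $x'=f_2(x,\nu,\varsigma)$ and $z'=0$, where $\nu\in U$.
\end{itemize}
\end{definition}

Almost surely $N$ does not jump at the fixed time $\tau$, so $x'=\xi(\tau)$ almost surely in the flow scenario.

\section{Augmented Control Barrier Certificates}

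Let $X_0,X_u\subseteq\R^n$ be the initial and unsafe sets.

\begin{definition}\label{Def:ACBC}
A function $\B:\mathbb X\to\R_{\ge0}$ is an ACBC for $\mathbb A(\Sigma)$ if there are constants $0<\kappa<1$, $\gamma\ge0$ and $\eta>\alpha\ge0$ such that
\begin{align}
\B(x,0)&\le\alpha, && x\in X_0,\label{Eq:A1}\\
\B(x,z)&\ge\eta, && x\in X_u,\ 0\le z\le q_2,\label{Eq:A2}
\end{align}
and, for every $(x,z)\in\mathbb X$ and every scenario enabled there, some input gives
\begin{equation}\label{Eq:A3}
\EE\big[\B(x',z')\big]\le\kappa\B(x,z)+\gamma .
\end{equation}
\end{definition}

\begin{remark}
The input may depend on the scenario, in agreement with the separate flow and jump controllers of \cite[Lemma~5.1]{LSF}. Our counterexamples have $q_1=q_2$. Only one scenario is then enabled at each state, so they do not depend on this convention.
\end{remark}

An ACBC yields the following bound of Kushner~\cite{Kushner}, quoted as \cite[Theorem~3.3]{LSF}. It is not used in Section~\ref{Sec:Main}, but we include a proof so that the whole safety argument can be checked here. The device of freezing the process is standard; compare~\cite{Xue}.

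\begin{theorem}\label{Thm:Kushner}
Let $\B$ be an ACBC. Let $(x_k,z_k)_{k\ge0}$ be a run of $\mathbb A(\Sigma)$ that starts in $X_0\times\{0\}$ and satisfies \eqref{Eq:A3} at each transition, conditionally on the past. Then
\[
\PP\Big\{\max_{0\le k\le\mathcal T}\B(x_k,z_k)\ge\eta\Big\}\le
\begin{cases}
1-(1-\frac\alpha\eta)(1-\frac\gamma\eta)^{\mathcal T}, & \eta\ge\frac{\gamma}{1-\kappa},\\[1mm]
\frac\alpha\eta\kappa^{\mathcal T}+\frac{\gamma}{(1-\kappa)\eta}(1-\kappa^{\mathcal T}), & \eta<\frac{\gamma}{1-\kappa}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $g=\gamma/\eta$ and $c=\max\{\kappa,1-g\}$. Let $Y_k=1$ if the level $\eta$ has been reached by step $k$, and $Y_k=\B(x_k,z_k)/\eta$ otherwise. The conditional mean of $Y_{k+1}$ is at most $cY_k+g$: this follows from \eqref{Eq:A3} when $Y_k<1$, and from $c+g\ge1$ when $Y_k=1$. Hence the probability is at most $\EE Y_{\mathcal T}\le c^{\mathcal T}\alpha/\eta+g\sum_{k<\mathcal T}c^k$, which is the stated bound.
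\end{proof}

\section{Construction of ACBC}\label{Sec:Main}

We start from the certificate of \cite[Definition~4.1]{LSF}.

\begin{definition}\label{Def:CBC}
A $C^2$ function $\Bb:\R^n\to\R_{\ge0}$ is a CBC for $\Sigma$, with parameters $\kappa_1\in\R$, $\kappa_2>0$, $\gamma_1,\gamma_2\ge0$ and $\bar\eta>\bar\alpha\ge0$, if
\begin{equation}\label{Eq:C1}
\Bb\le\bar\alpha\ \text{ on }X_0,\qquad \Bb\ge\bar\eta\ \text{ on }X_u,
\end{equation}
and for every $x\in\R^n$ there are $\nu,\bar\nu\in U$ with
\begin{align}
\Lg^\nu\Bb(x)&\le-\kappa_1\Bb(x)+\gamma_1,\label{Eq:C2}\\
\EE\big[\Bb(f_2(x,\bar\nu,\varsigma))\big]&\le\kappa_2\Bb(x)+\gamma_2.\label{Eq:C3}
\end{align}
\end{definition}

Inequality \eqref{Eq:C2} concerns a single instant, whereas a flow transition lasts for a time $\tau$. We therefore need an input that maintains it.

\begin{assumption}\label{Ass}
For every $x\in\R^n$ there are $\nu\in\mathbb U$ and a solution $\xi$ of \eqref{Eq:flow} on $[0,\tau]$ from $x$ such that, almost surely, the pair $(\xi(t),\nu(t))$ satisfies \eqref{Eq:C2} for almost every $t$.
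\end{assumption}

\begin{remark}
With constant inputs, Assumption~\ref{Ass} holds whenever the held value satisfies \eqref{Eq:C2} at the states visited during the period. In particular, it is automatic for uncontrolled flows. If $\mathbb U$ allows continuous-time feedback, it holds for any feedback that satisfies \eqref{Eq:C2} everywhere and whose closed loop has solutions on $[0,\tau]$. Such solutions exist, for instance, if the feedback is locally Lipschitz and of linear growth.
\end{remark}

We can now state and prove the main result. Write
\[
a=e^{-\kappa_1\tau},\qquad b=\gamma_1\int_0^\tau e^{-\kappa_1s}\,\dd s .
\]

\begin{theorem}\label{Thm:Main}
Let $\Bb$ be a CBC for $\Sigma$ and let Assumption~\ref{Ass} hold. For every $\theta>0$, the function
\[
\B(x,z)=\theta^z\,\Bb(x)
\]
satisfies \eqref{Eq:A1}--\eqref{Eq:A3} with
\begin{equation}\label{Eq:const}
\begin{aligned}
\alpha&=\bar\alpha, &\qquad \kappa&=\max\{a\theta,\ \kappa_2\theta^{-q_1},\ \kappa_2\theta^{-q_2}\},\\
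\eta&=\bar\eta\min\{1,\theta^{q_2}\}, & \gamma&=\max\{b\theta,\ b\theta^{q_2},\ \gamma_2\}.
\end{aligned}
\end{equation}
These constants satisfy $\kappa<1$ and $\eta>\alpha$, making $\B$ an ACBC, exactly when $\theta$ lies in the open interval
\[
I=\Big(\max\big\{\kappa_2^{1/q_1},\ \kappa_2^{1/q_2},\ (\bar\alpha/\bar\eta)^{1/q_2}\big\},\ e^{\kappa_1\tau}\Big).
\]
This interval is nonempty if and only if
\begin{gather}
\ln\kappa_2-\kappa_1\tau z<0\quad\text{for all }z\in\{q_1,\dots,q_2\},\label{Eq:dwell}\\
e^{\kappa_1\tau q_2}\,\bar\eta>\bar\alpha.\label{Eq:sep}
\end{gather}
\end{theorem}

\begin{proof}
Since $\theta^0=1$ and $\theta^z\ge\min\{1,\theta^{q_2}\}$, conditions \eqref{Eq:A1} and \eqref{Eq:A2} follow from \eqref{Eq:C1}.

In the flow scenario, apply the input of Assumption~\ref{Ass}. Formula \eqref{Eq:Ito} with $V=\Bb$ and $c=\kappa_1$ gives
\[
0\le e^{\kappa_1t}\Bb(\xi(t))\le\Bb(x)+\gamma_1\int_0^\tau e^{\kappa_1s}\,\dd s+M_t,\qquad 0\le t\le\tau .
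\]
The local martingale $M$ is thus bounded below by a constant, and Fatou's lemma along a localizing sequence gives $\EE M_\tau\le0$. Taking expectations at $t=\tau$ and multiplying by $a\theta^{z+1}$, we obtain
\begin{equation}\label{Eq:F}
\EE\big[\B(x',z+1)\big]\le a\theta\,\B(x,z)+b\theta^{z+1},\qquad 0\le z\le q_2-1 .
\end{equation}
In the jump scenario, \eqref{Eq:C3} reads
\begin{equation}\label{Eq:J}
\EE\big[\B(x',0)\big]\le\kappa_2\theta^{-z}\,\B(x,z)+\gamma_2,\qquad q_1\le z\le q_2 .
\end{equation}
The coefficients in \eqref{Eq:F} and \eqref{Eq:J} are monotone in $z$, so each is largest at an end of its range. This proves \eqref{Eq:A3}.

Finally, $a\theta<1$ is the upper bound in $I$. The inequalities $\kappa_2\theta^{-q_1}<1$, $\kappa_2\theta^{-q_2}<1$ and $\eta>\alpha$ are its three lower bounds, because $\bar\eta>\bar\alpha$. Comparing each lower bound with $e^{\kappa_1\tau}$ gives \eqref{Eq:dwell} at $z=q_1,q_2$, and hence in between, together with \eqref{Eq:sep}.
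\end{proof}

Condition \eqref{Eq:dwell} is the dwell-time condition \cite[(4.8)]{LSF}. Condition \eqref{Eq:sep} is automatic when $\kappa_1\ge0$.

\section{Computation of the Weight}

This section translates Theorem~\ref{Thm:Main} into the notation of \cite{LSF}. The weight used there is $\beta=\theta^z$ with
\begin{equation}\label{Eq:regimes}
\theta=\begin{cases}
1, & \text{(R1)}\quad\kappa_1>0,\ \kappa_2<1,\\
e^{\kappa_1\tau\epsilon_1}, & \text{(R2)}\quad\kappa_1>0,\ \kappa_2\ge1,\\
\kappa_2^{1/\epsilon_2}, & \text{(R3)}\quad\kappa_1\le0,\ \kappa_2<1,
\end{cases}
\end{equation}
where $0<\epsilon_1<1$ and $\epsilon_2>q_2$. The remaining case, $\kappa_1\le0$ and $\kappa_2\ge1$, is excluded by \eqref{Eq:dwell}. Table~\ref{Tab} lists the printed constants in terms of $\theta$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
 & & $\alpha$ & $\eta$ & $\kappa$ & $\gamma$\\
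\midrule
R1 & printed & $\bar\alpha$ & $\bar\eta$ & $\max\{a,\kappa_2\}$ & $\max\{a\tau\gamma_1,\gamma_2\}\ (\dagger)$\\
 & proved & same & same & same & $\max\{b,\gamma_2\}$\\
\midrule
R2 & printed & $\theta^{q_2}\bar\alpha$ & $\theta^{q_1}\bar\eta\ (\dagger)$ & $\max\{a\theta,\kappa_2\theta^{-q_1}\}$ & $\max\{a\tau\gamma_1\theta^{q_2},\gamma_2\}\ (\dagger)$\\
 & proved & $\bar\alpha$ & $\bar\eta$ & same & $\max\{b\theta^{q_2},\gamma_2\}$\\
\midrule
R3 & printed & $\theta^{q_1}\bar\alpha\ (\dagger)$ & $\theta^{q_2}\bar\eta$ & $\max\{a\theta,\kappa_2\theta^{-q_2}\}$ & $\max\{a\tau\gamma_1\theta,\gamma_2\}$\\
 & proved & $\bar\alpha$ & same & same & $\max\{b\theta,\gamma_2\}$\\
\bottomrule
\end{tabular}
\medskip
\caption{The constants of \cite[Theorem~4.3]{LSF} and of Theorem~\ref{Thm:Main}. Entries marked $(\dagger)$ are refuted in Section~\ref{Sec:Case}.}
\label{Tab}
\end{table}

\begin{corollary}\label{Cor}
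Let $\Bb$ be a CBC, and let Assumption~\ref{Ass} and \eqref{Eq:dwell} hold. In regime \textup{R3}, assume also \eqref{Eq:sep}. Then, for some $0<\epsilon_1<1$ and $\epsilon_2>q_2$, the function $\beta\Bb$ is an ACBC with the constants in the rows ``proved'' of Table~\ref{Tab}. Inequalities \eqref{Eq:A1}--\eqref{Eq:A3} remain true if any unmarked printed entry is used instead.
\end{corollary}

\begin{proof}
The interval $I$ is nonempty. In R1 it contains $1$. In R2 it lies in $(1,e^{\kappa_1\tau})$, and in R3 it lies in $(\kappa_2^{1/q_2},1)$. These are the ranges of $\theta$ in \eqref{Eq:regimes}, so we may choose $\theta\in I$ and read the constants from \eqref{Eq:const}. Two unmarked entries differ from ours, and both are weaker: $\bar\alpha\le\theta^{q_2}\bar\alpha$ in R2, and $b\le a\tau\gamma_1$ in R3, where $e^{-\kappa_1s}\le a$ on $[0,\tau]$.
\end{proof}

\section{Case Study}\label{Sec:Case}

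We now show that the departures from \cite{LSF} are not artifacts of the proof.

\subsection{Sharpness}
Given any parameters as in Definition~\ref{Def:CBC}, consider the uncontrolled scalar system
\begin{equation}\label{Eq:OU}
\begin{aligned}
\dd x(t)&=-\tfrac12\kappa_1x(t)\,\dd t+\sqrt{\gamma_1}\,\dd W_t, && t\notin\Lambda,\\
x(t)&=\sqrt{\kappa_2}\,x(t^-)+\sqrt{\gamma_2}\,\varsigma(t), && t\in\Lambda,
\end{aligned}
\end{equation}
with standard normal $\varsigma$, $X_0=\{x^2\le\bar\alpha\}$ and $X_u=\{x^2\ge\bar\eta\}$. The function $\Bb(x)=x^2$ satisfies \eqref{Eq:C2} and \eqref{Eq:C3} with equality. It is therefore a CBC, and Assumption~\ref{Ass} holds.

\begin{proposition}\label{Prop}
Let $\theta>0$. If $\theta^zx^2$ satisfies \eqref{Eq:A1}--\eqref{Eq:A3} for system \eqref{Eq:OU} with constants $\alpha',\eta',\kappa',\gamma'$, then
\[
\alpha'\ge\alpha,\qquad\eta'\le\eta,\qquad\kappa'\ge\kappa,\qquad\gamma'\ge\gamma,
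\]
where $\alpha,\eta,\kappa,\gamma$ are given by \eqref{Eq:const}. In particular, $\theta^zx^2$ is an ACBC if and only if $\theta\in I$.
\end{proposition}

\begin{proof}
The points $x=\sqrt{\bar\alpha}$ and $x=\sqrt{\bar\eta}$ give the first two inequalities. After a flow transition, $x'$ is Gaussian with mean $\sqrt a\,x$ and variance $b$. Hence \eqref{Eq:F} is an equality, and so is \eqref{Eq:J}. Letting $x\to\infty$ in them gives $\kappa'\ge\kappa$, and setting $x=0$ gives $\gamma'\ge\gamma$.
\end{proof}

\subsection{The Printed Constants}
In \eqref{Eq:OU}, take $\tau=q_1=q_2=1$, $\bar\alpha=1$ and $\bar\eta=2$. The hypotheses of \cite[Theorem~4.3]{LSF} then reduce to $\kappa_2<e^{\kappa_1}$, whatever $\epsilon_1$ and $\epsilon_2$ are. They hold in each of the following cases.

\emph{Regime R1.} Let $\kappa_1=\gamma_1=1$, $\kappa_2=1/2$ and $\gamma_2=0$. From $(0,0)$, where $\B$ vanishes, we get $\EE[\B(x',1)]=1-e^{-1}$. This exceeds the printed $\gamma=e^{-1}$. The same computation refutes \cite[Lemma~4.2]{LSF}.

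\emph{Regime R2.} Let $\kappa_1=\gamma_1=\kappa_2=1$ and $\gamma_2=0$. From $(0,0)$ we get $\theta(1-e^{-1})$, which exceeds the printed $\gamma=\theta e^{-1}$. Moreover, $\B(\sqrt2,0)=2$ is below the printed $\eta=2\theta$.

\emph{Regime R3.} Let $\kappa_1=-1$, $\kappa_2=1/4$ and $\gamma_1=\gamma_2=0$. Then $\B(1,0)=1$ exceeds the printed $\alpha=\theta$. Condition \eqref{Eq:sep} fails, so by Proposition~\ref{Prop} no choice of $\epsilon_2$ gives an ACBC, with any constants. Indeed, the first flow transition takes $1\in X_0$ to $\sqrt e\in X_u$, although the printed constants would bound the probability of this event by $1/2$.

\begin{remark}
For the parameter values reported in the case study of \cite{LSF}, these corrections are numerically small. There $\gamma=\gamma_2$ in all three settings, \eqref{Eq:sep} holds, and the marked levels change by less than $0.3\%$. We have not re-verified the CBCs reported there.
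\end{remark}

\subsection{The Assumption on the Input}
Keep $\tau=q_1=q_2=1$ and consider the noise-free planar system
\[
f_1(x,\nu)=2\pi Jx+\nu,\qquad f_2(x,\nu,\varsigma)=2x,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
with $U=\R^2$, $X_0=\{\|x\|\le1\}$ and $X_u=\{\|x\|\ge2\}$. The choice $\nu=-x$ shows that $\Bb(x)=\|x\|^2$ is a CBC with $\kappa_1=2$, $\kappa_2=4$, $\gamma_1=\gamma_2=0$, $\bar\alpha=1$ and $\bar\eta=4$. All hypotheses of \cite[Theorem~4.3]{LSF} hold, and so does \eqref{Eq:sep}.

However, $e^{2\pi J}$ is the identity and $\int_0^1e^{2\pi Js}\,\dd s=0$, so every constant input gives $x'=x$ in the flow scenario. This is the classical loss of controllability under sampling~\cite{KHN}. For $\theta^z\|x\|^2$, letting $\|x\|\to\infty$ in \eqref{Eq:A3} forces $\theta\le\kappa$ and $4\le\kappa\theta$, hence $\kappa\ge2$. Thus Assumption~\ref{Ass} cannot be dropped in the sampled-data setting.

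Nor can it be dropped when all inputs are allowed. Take the noise-free scalar system $f_1=\nu$, $f_2=x$, with $U=\R$, $X_0=\{0\}$ and $X_u=\{-1\}$. The choice $\nu=1+e^x$ shows that $\Bb(x)=1+e^{-x}$ is a CBC with $\kappa_1=\kappa_2=1$, $\gamma_1=\gamma_2=0$, $\bar\alpha=2$ and $\bar\eta=3$. Conditions \eqref{Eq:dwell} and \eqref{Eq:sep} hold. But \eqref{Eq:A3} with $\gamma=0$ would give $\inf\B\le\kappa\inf\B$, which is impossible for $\kappa<1$ because $\inf\B>0$. Here the feedback drives the state to infinity in finite time.

\section{Conclusion}
When the generator inequality is maintained along flows, the construction of an ACBC from a CBC reduces to the two estimates \eqref{Eq:F} and \eqref{Eq:J} for the weight $\theta^z$. The three regimes of \cite{LSF} correspond to the position of one interval relative to $\theta=1$. The resulting constants correct the printed ones and are attained by a scalar linear system.

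\end{document}
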